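# From Wasserstein to Two-Tower Critics: How Much Domain Transportation Can a Recommender Detect?

Claude

*Autonomous unpublished manuscript*

## Abstract

Transportation-regularized risk minimization penalizes the Wasserstein distance $W$ between reweighted feedback data and the deployment domain of a recommender. In practice, the critic that computes this distance is itself a recommendation model, such as a matrix factorization. We ask how much of $W$ a critic of rank $r$ can detect. For arbitrary recommenders with $d$-dimensional embeddings, the rank-one discrepancy $D_1$ controls $W$ only with Hölder exponent $2/(d+2)$. For top-$K$ matrix factorization recommenders whose users have bounded density, we prove $W\lesssim D_1^{3/4}$ in every dimension, whatever the feedback data and the size of the catalog. The exponent is optimal for $d\ge4$, and the optimal exponent for $d=2,3$ is $4/5$. The same bounds hold for quadratic optimal transport plans, where the sharpest existing coercivity estimate yields the exponent $1/2$. More generally, we determine the worst-case ratio between $W$ and its rank-$r$ surrogate for every rank, accuracy and dimension, up to logarithmic factors. We deduce how far the low-rank objective can underestimate the deployment risk.

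## 1 Introduction

A recommender chooses the user-item pairs on which it will be judged. Xu, Ye and Ruan (2022) turn this observation into a learning principle. They train a recommender $f$ together with weights $w$ on the feedback data, and penalize the Wasserstein distance between the reweighted data $P_w$ and the deployment domain $P_f$. The penalty works because every 1-Lipschitz loss satisfies

$$\mathbb E_{P_f}\ell\le \mathbb E_{P_w}\ell+W(P_f,P_w).\tag{1}$$

Their algorithm, however, does not maximize over all Lipschitz critics. It uses a recommendation model as the critic, and in the basic variant, DT-MCF, this model is a matrix factorization. Such a *two-tower* critic is the inner product of a user vector and an item vector. No amount of training removes its rank constraint, and (1) need not survive that constraint. This raises our question: *can a matrix factorization serve as the critic of a matrix factorization?*

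Approximation theory suggests that it cannot, since approximating a general Lipschitz critic to accuracy $\epsilon$ takes rank of order $\epsilon^{-d}$. But one of the two distributions is special. Ranking by inner products makes the exposed items depend monotonically on the user, so only a few users can live where the recommendations change rapidly. We measure this effect and establish:

- the loss caused by a rank-$r$ critic for arbitrary recommenders (Proposition 1), and the halving of the effective dimension for matrix factorization (Theorem 1);
- the full tradeoff between rank and accuracy when users have bounded density (Theorem 2), whose fixed-rank exponent stops deteriorating at $d=4$;
- the replacement of (1) for two-tower critics, with an error term that is optimal up to logarithms (Theorem 3).

The table summarizes the results for $d\ge2$, with $h=\lfloor d/2\rfloor$. All exponents in it are optimal.

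| Deployed recommender | Exponent $\alpha$ in $W\lesssim D_1^\alpha$ | Rank for logarithmic distortion when $W\ge\epsilon$ |
|---|---|---|
| Arbitrary | $2/(d+2)$ | $\epsilon^{-d}$ |
| Matrix factorization, any users | $2/(h+2)$ | $\epsilon^{-h}$ |
| Matrix factorization, bounded user density | $4/5$ if $d\le3$; $\ 3/4$ if $d\ge4$ | $\epsilon^{-h/(h+1)}$ |

## 2 Related Work

The statistical guarantees of Xu et al. (2022) concern the exact Wasserstein distance, and the choice of critic is examined empirically. Bai, Ma and Risteski (2019) show that a small critic class can suffice when it is matched to the generator class. Sharp comparisons are known for critics that depend on one linear projection. In $\mathbb R^N$, the optimal exponent is $1/N$ for the sliced distance when $N\ge3$ (Carlier, Figalli, Mérigot and Wang, 2025), and $2/(N+2)$ for the max-sliced distance (Bobkov and Götze, 2024; Niles-Weed and Shkrob, 2026). We know of no earlier sharp comparison for low-rank critics.

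The closest results come from the stability of optimal transport, because a top-1 matrix factorization domain is an optimal plan for the quadratic cost. Building on Li and Nochetto (2021), Carlier, Delalande and Mérigot (2025) and Mérigot (2026), Ford (2026, Theorem 4.2) proves that a distribution is close to an optimal plan whenever its marginals and its transport cost are close to those of the plan. For a bounded source density, the exponent is $1/4$ in the 2-Wasserstein distance and $1/2$ in the 1-Wasserstein distance. Rank-one critics test both the marginals and the cost, so this gives $W\lesssim D_1^{1/2}$ when $K=1$. The existence of a dimension-free exponent in that case is therefore a consequence of that work. We find the optimal exponent, allow top-$K$ lists, and treat every rank. Ford's argument bounds the *diameter* of the set of items shown to nearby users. We need its *covering numbers*, at two user scales simultaneously.

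Our proofs use several established ideas:

- multiscale bounds on transport distances (Dudley, 1969);
- signed hashing (Charikar, Chen and Farach-Colton, 2002) and random sampling of the top $K$ levels (Clarkson and Shor, 1989);
- the parametrization of monotone sets (Minty, 1962) and the Steiner formula for convex functions (Colesanti and Hug, 2000);
- the splitting of a pattern into row-sparse and column-sparse parts, from the theory of Schur multipliers (Davidson and Donsig, 2007);
- the classification of points by approximate cones, as in the study of singular sets of monotone maps (Zajíček, 1978).

## 3 Preliminaries

Let $\mathcal X=[0,1]^d$. A user is identified with an embedding $x\in\mathcal X$ drawn from a distribution $\mu$. The catalog is finite, and item $i$ has embedding $y_i\in\mathcal X$. A recommender shows each user the $K$ items with the largest scores $f(x,i)$, breaking ties in a fixed order. Its *deployment domain* $P_f$ is the law of $(x,y_i)$, where $x\sim\mu$ and $i$ is uniform on the list shown to $x$. A *matrix factorization* has scores

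$$f(x,i)=\langle x,y_i\rangle+\beta_i,\qquad \beta_i\in\mathbb R.$$

We write $\mathcal P_{\rm all}$ for the set of all deployment domains and $\mathcal P_{\rm MF}$ for those of matrix factorizations. In the subset $\mathcal P_{\rm MF}^A$, the distribution $\mu$ has density at most $A$, where $A\ge1$.

A function on $\mathcal X^2$ has *rank at most $r$* if it equals $\sum_{j=1}^r a_j(x)b_j(y)$. With Lipschitz constants taken in the Euclidean metric, define

$$W(P,Q)=\sup_{\mathrm{Lip}(g)\le1}\int g\,d(P-Q),\qquad D_r(P,Q)=\sup_{\mathrm{Lip}(g)\le1,\ \mathrm{rank}(g)\le r}\int g\,d(P-Q).$$

Both are symmetric and satisfy the triangle inequality, and $D_1\le D_r\le W\le\sqrt{2d}$. For $0<\epsilon\le1/2$, the *distortion* of a class $\mathcal P$ is

$$\kappa(\mathcal P;r,\epsilon)=\sup\Big\{\frac{W(P,Q)}{D_r(P,Q)}:\ P\in\mathcal P,\ W(P,Q)\ge\epsilon\Big\}.$$

Here $Q$ ranges over all probability measures on $\mathcal X^2$, so it covers every data set and every reweighting. We put $h=\lfloor d/2\rfloor$ and $L(\epsilon)=\log(e+1/\epsilon)$. All constants, including those hidden in $\lesssim$ and $O(\cdot)$, depend only on $d$, $K$ and $A$.

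**Consequence of restricting the rank.** We begin with the baseline.

**Proposition 1.** *For all $d,r\ge1$ and $0<\epsilon\le1/2$,*

$$(r\epsilon^d)^{-1/2}\lesssim\kappa(\mathcal P_{\rm all};r,\epsilon)\lesssim L(\epsilon)+(r\epsilon^d)^{-1/2},$$

*and the lower bound holds already for uniformly distributed users. Moreover, $\kappa(\mathcal P_{\rm MF}^A;r,\epsilon)\gtrsim L(\epsilon)/\sqrt r$.*

The proof is in Appendix A.2. Thus showing only $K$ items to each user does not by itself help the critic. Even in our smallest class, no fixed rank makes $D_r$ equivalent to $W$.

## 4 Model and Theory

### 4.1 Two-tower critics for two-tower recommenders

The inner-product structure alone halves the dimension.

**Theorem 1.** *For all $d,r\ge1$ and $0<\epsilon\le1/2$,*

$$(r\epsilon^h)^{-1/2}\lesssim\kappa(\mathcal P_{\rm MF};r,\epsilon)\lesssim L(\epsilon)+(r\epsilon^h)^{-1/2}.$$

The proof is in Appendix A.3. Together with Proposition 1, it settles $d=1$: at fixed rank, the distortion has order $\log(1/\epsilon)$, with or without a density bound.

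For $d\ge2$, the worst cases in Theorem 1 crowd all users into a thin slab. A density bound rules this out. Set $p_1=4$ and $p_k=k^2+2$ for $k\ge2$, and define

$$\Delta_k=\big(\epsilon^k r^{k+1}\big)^{-1/p_k}.$$

**Theorem 2.** *Let $d\ge2$, $r\ge1$ and $0<\epsilon\le1/2$.*

***Upper bound:*** $\ \kappa(\mathcal P^A_{\rm MF};r,\epsilon)\lesssim L(\epsilon)+\max_{1\le k\le h}\Delta_k$.

***Lower bound:*** *for each $1\le k\le h$,*

$$\kappa(\mathcal P^A_{\rm MF};r,\epsilon)\gtrsim\begin{cases}\Delta_k,&k\ne2,\\ \Delta_2\,L(\epsilon)^{-2/3},&k=2.\end{cases}$$

At $r=1$, the terms $\Delta_k$ are $\epsilon^{-1/4},\epsilon^{-1/3},\epsilon^{-3/11},\dots$, and the second is the largest.

**Corollary 1.** *Let $P\in\mathcal P^A_{\rm MF}$, or let $P$ be a quadratic optimal transport plan on $\mathcal X^2$ whose first marginal has density at most $A$. For every $Q$,*

$$W(P,Q)\lesssim\begin{cases}D_1(P,Q)^{4/5},&d=2,3,\\ D_1(P,Q)^{3/4},&d\ge4.\end{cases}$$

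*Neither exponent can be increased, even if $D_1$ is replaced by $D_r$ for a fixed $r$.*

Both results are proved in Appendix A.4.

The following heuristic explains the exponent. Suppose that the recommender magnifies $k$ user coordinates by a factor $\Lambda$. It can do so only for a fraction $\Lambda^{-k}$ of the users. Reweight these users by an irregular sign pattern at scale $1/\Lambda$, indexed by the item and by $k$ other user coordinates. This needs $2k\le d$, and it gives $W\approx\Lambda^{-k-1}$.

A rank-one critic now has two options. It can infer the item from the user, which costs a factor $\Lambda$ in the Lipschitz constant. It can also guess signs for the $\Lambda^k$ groups of items, which costs $\Lambda^{k/2}$. Beyond $k=2$ the first option is cheaper, so magnifying more coordinates loses mass without hiding anything more. A larger rank makes guessing cheaper, which is why larger values of $k$ appear in Theorem 2.

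### 4.2 Transportation-regularized risk minimization with a two-tower critic

We now return to learning. Let $\ell_f$ be the loss as a function of the user-item pair, as it is for deterministic labels, scaled to be 1-Lipschitz. With a rank-$r$ critic, the regularized objective becomes

$$\underset{f,\,w}{\text{minimize}}\quad \mathbb E_{P_w}\ell_f+\lambda D_r(P_f,P_w).\tag{2}$$

Define

$$\mathcal E_k(r,\lambda)=\lambda^{-(k-2)_+}(r\lambda^2)^{-1-1/k},\qquad \mathcal E(r,\lambda)=\max_{1\le k\le h}\mathcal E_k(r,\lambda).$$

**Theorem 3.** *Let $d\ge2$. There are constants $C_*,C,c>0$ with the following properties.*

***Deployment risk:*** *if $\lambda\ge C_*\log(2r)$, then for all $P_f\in\mathcal P^A_{\rm MF}$, all $Q$ and all 1-Lipschitz $\ell$,*

$$\mathbb E_{P_f}\ell\le\mathbb E_Q\ell+\lambda D_r(P_f,Q)+C\,\mathcal E(r,\lambda).\tag{3}$$

*Hence a minimizer $(\hat f,\hat w)$ of (2), over any family of such recommenders and any family of weights, satisfies*

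$$\mathbb E_{P_{\hat f}}\ell_{\hat f}\le\inf_{f,w}\big\{\mathbb E_{P_f}\ell_f+(1+\lambda)W(P_f,P_w)\big\}+C\,\mathcal E(r,\lambda).$$

***Tightness:*** *for all $r,\lambda\ge1$, there are $P_f\in\mathcal P^A_{\rm MF}$, a 1-Lipschitz $\ell\ge0$ and a probability measure $Q=wP_f$ with $1/2\le w\le3/2$, such that*

$$\mathbb E_{P_f}\ell\ge\mathbb E_Q\ell+\lambda D_r(P_f,Q)+c\,\mathcal E(r,\lambda)/\log^2(e\lambda).$$

*The logarithm can be omitted when $d\le3$.*

The proof is in Appendix A.5. With the exact Wasserstein distance, the error term vanishes as soon as $\lambda\ge1$. With a critic of fixed rank it never vanishes, even under perfect overlap. It is, however, at most of order $\lambda^{-4}$ for $d=2,3$ and $\lambda^{-3}$ for all $d\ge4$.

## 5 Conclusion and Discussion

A matrix factorization can serve as the critic of a matrix factorization. For users of bounded density, rank one detects a Wasserstein distance $\epsilon$ with a signal of order at least $\epsilon^{4/3}$. Rank $1/\epsilon$ detects it up to a logarithmic factor in every dimension. The proof of Theorem 2 uses the density bound only on cubes of side $\gtrsim\epsilon^{4/3}$, so it also covers finite user populations that satisfy the bound on such cubes.

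Several limits remain. Our bounds do not match in the additive term $L(\epsilon)$ when the rank grows, or in the factor $L(\epsilon)^{2/3}$ at $k=2$. The constants in our proofs grow at least exponentially with $d$, so the results identify rates rather than practical values of $r$ and $\lambda$. Distances are measured in the recommender's own embeddings. The lower bounds use item biases, and they do not cover critics with a nonlinear head. Finally, we do not address label noise or the optimization of the critic.

## Appendix A: Background and Proofs of the Main Results

The auxiliary Lemmas B.1–B.6 are proved in Appendix B.

### A.1 Discretization and the hard instances

**Discretization.** A *scale* is a number $\delta\in\{1,\frac12,\frac14,\dots\}$. Let $\mathcal X_\delta=\mathcal X\cap\delta\mathbb Z^d$, and let $B(x,\rho)$ be the closed $\ell_\infty$ ball. For $a\in\mathcal X_\delta$, put

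$$\psi_a^\delta(x)=\prod_{l=1}^d(1-|x_l-a_l|/\delta)_+ .$$

These functions sum to one on $\mathcal X$. For scales $s\le\delta$, they satisfy the refinement identity $\psi_a^\delta=\sum_{a'\in\mathcal X_s}\psi_a^\delta(a')\psi_{a'}^s$ on $\mathcal X$.

Given $P\ne Q$, we abbreviate $W=W(P,Q)$ and $D_r=D_r(P,Q)$, and set

$$\sigma^{s,\delta}_{ab}=\int\psi_a^s(x)\psi_b^\delta(y)\,d(P-Q),\qquad T_\delta=\sum_{a,b\in\mathcal X_\delta}(\sigma_{ab}^{\delta,\delta})_+\le1 .$$

Rows are indexed by $a$ and columns by $b$. A pair $(a,b)$ is *occupied* if $\int\psi_a^s(x)\psi_b^\delta(y)\,dP>0$. Only occupied pairs can have $\sigma^{s,\delta}_{ab}>0$. We write $N_{s,\delta}(a)$ for the number of occupied pairs in row $a$.

**Two conventions for lower bounds.** First, $\kappa\ge1$ always, because every $P$ is at distance at least $1/2$ from the point mass at some corner of $\mathcal X^2$. When we choose a parameter $\lambda$ in order to prove $\kappa\gtrsim\lambda$, we may therefore assume $\lambda\ge1$. Second, changing the signed measure $P-Q$ by $\eta$ in the dual Lipschitz norm changes both $W$ and $D_r$ by at most $\eta$. We may therefore compute with limits of deployment domains.

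**Hard instances.** Let $1\le k\le d$ and $\Lambda\ge1$, and let $v$ denote the first $k$ coordinates of $x$. Take items $(p,0)$, where $p$ runs over a fine grid of $[0,1]^k$, with biases $-|p|^2/(2\Lambda)$. Up to a term independent of $p$, the score is $-|p-\Lambda v|^2/(2\Lambda)$. As the mesh tends to zero, all $K$ items shown to a user in the slab $\{v\in[0,1/\Lambda]^k\}$ converge uniformly to $(\Lambda v,0)$.

**Claim A.1.** *Let $1\le k\le h$, $r,\lambda\ge1$ and $R=r\lambda^2$. Take*

$$\Lambda=R\ \ (k=1),\qquad \Lambda=\lambda\sqrt r\,\log(e\lambda)\ \ (k=2),\qquad \Lambda=\lambda r^{1/k}\ \ (k\ge3).$$

*For uniform users and a fine enough grid, there is a probability measure $Q=wP_f$ with $1/2\le w\le3/2$ such that*

$$W\gtrsim\Lambda^{-k}R^{-1/k},\qquad D_r\lesssim W/\lambda .$$

*For users uniform on the slab, the same holds with $W\gtrsim R^{-1/k}$.*

Note that $\Lambda^{-k}R^{-1/k}$ equals $\mathcal E_k(r,\lambda)$ for $k\ne2$, and $\mathcal E_2(r,\lambda)/\log^2(e\lambda)$ for $k=2$.

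*Proof.* Write $x=(v,z,u)$ with $v,z\in[0,1]^k$, which is possible since $2k\le d$. Let $n$ and $m_0$ be the least powers of two with $n^k\ge R$ and $m_0^k\ge r$, so that $m_0\le n$. Take $\xi$ from Lemma B.6. Put $w=1+\frac12\xi(\Lambda v,z)$ on the slab and $w=1$ elsewhere. Since $\xi$ has mean zero, $Q$ is a probability measure. In the limit of fine grids,

$$\int g\,d(Q-P_f)=\tfrac12\Lambda^{-k}\iiint G(p,z)\,\xi(p,z)\,dp\,dz\,du,\qquad G(p,z)=g\big((p/\Lambda,z,u),(p,0)\big).$$

Use the test function $c\,\xi(p,z)/n$, where $p$ is read from the item and $z$ from the user. This gives $W\gtrsim\Lambda^{-k}/n$.

Now let $g$ be 1-Lipschitz of rank at most $r$, and fix $u$. For a power of two $m\le n$, let $\pi_m(p)$ be the lower corner of the dyadic cube of side $m/n$ that contains $p$. Put

$$G_m(p,z)=g\big((\pi_m(p)/\Lambda,z,u),(p,0)\big).$$

Then $\|G-G_m\|_\infty\lesssim m/(n\Lambda)$. When $p$ is restricted to one such cube, $G_m-G_{2m}$ has rank at most $2r$ as a kernel in $(p,z)$. The function $G_n$ has rank at most $r$ and is 1-Lipschitz in $z$. Decompose

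$$G=(G-G_{m_0})+\sum_{m_0\le m<n}(G_m-G_{2m})+G_n ,$$

where $m$ runs over powers of two. Lemma B.6 gives

$$n\Big|\iint G\xi\Big|\lesssim\frac1\Lambda\Big(m_0+\sqrt r\sum_{m_0\le m<n}m^{1-k/2}\Big)+\sqrt{r/n^k}.$$

The bracket is $O(r\lambda)$ for $k=1$, $O(\sqrt r\log(e\lambda))$ for $k=2$, and $O(r^{1/k})$ for $k\ge3$. The last term is at most $1/\lambda$. Hence $D_r\lesssim\Lambda^{-k}/(n\lambda)\lesssim W/\lambda$.

Conditioning the users on the slab multiplies $Q-P_f$ by $\Lambda^k$, which proves the last assertion. ∎

### A.2 Proof for Proposition 1

**Upper bound.** Every row has at most $(2/\delta)^d$ entries. Lemma B.2 gives $\delta T_\delta\lesssim(1+(r\delta^d)^{-1/2})D_r$. Summing over the $O(L(\epsilon))$ scales in Lemma B.1 proves the bound.

**Lower bound.** Show a uniform user $x$ the $K$ points of a grid of mesh $1/N$ that are closest to $Nx \bmod 1$. As $N\to\infty$, the deployment domains converge to the uniform distribution $P$ on $\mathcal X^2$.

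Use Lemma B.6 with $k=d$ and $n$ the least power of two with $n^d\ge r\lambda^2$, and put $Q=(1+\xi/2)P$. Testing with $c\,\xi/n$ gives $W\gtrsim1/n$, while part (b) of the lemma gives $D_r\lesssim1/(n\lambda)$. Choose $\lambda=c'(r\epsilon^d)^{-1/2}$ with $c'$ small, so that $W>\epsilon$.

**Logarithmic lower bound.** Let $P$ be the law of $(x,(x_1,0,\dots,0))$ for uniform $x$. This is the limit in A.1 with $k=\Lambda=1$. Let $0<\eta<1/8$. To obtain $Q$, for users with $x_1\in[\frac14,\frac34]$ shift the first item coordinate by $u$, drawn with sub-probability density $\eta/(2u^2)$ on $\eta\le|u|\le\frac14$. All other mass stays in place. Testing with $|y_1-x_1|/\sqrt2$, where $y_1$ is the first item coordinate, gives $W\gtrsim\eta\log(1/(4\eta))$.

Let $g$ be 1-Lipschitz of rank at most $r$. Fix $x_2,\dots,x_d$, and regard $g$ as a function of $x_1$ and the first item coordinate $p$. Its contribution to $\int g\,d(Q-P)$ is

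$$\frac\eta2\int_{1/4}^{3/4}\!\int_0^1\partial_pg(x_1,p)\,\omega(p-x_1)\,dp\,dx_1,\qquad \omega=\int_\eta^{1/4}\big(\mathbf 1_{[0,u]}-\mathbf 1_{[-u,0]}\big)\frac{du}{u^2}.$$

The Fourier transform of $\omega$ satisfies

$$|\hat\omega(\zeta)|\le2\int_0^\infty\frac{1-\cos\zeta u}{|\zeta|u^2}\,du=\pi,$$

so convolution with $\omega$ has norm at most $\pi$ on $L^2$. The functions $g(x_1,\cdot)$ span a space of dimension at most $r$, and hence so do their derivatives. Since $|\partial_pg|\le1$, inequality (B.1) gives $D_r\lesssim\eta\sqrt r$. For small $\epsilon$, take $\eta=\sqrt\epsilon$. For the remaining $\epsilon$, use $\kappa\ge1$. ∎

### A.3 Proof for Theorem 1

Let $S$ be the random subcatalog of Lemma B.3. Let $E_S$ be the set that Lemma B.4 associates with the monotone set $\{(x,y):x\in\mathcal X,\ y\in\partial\phi_S(x)\}$, with $E_\emptyset=\emptyset$. Each occupied pair lies in $E_S$ with probability at least $1/(eK)$. By Lemmas B.4 and B.2,

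$$\delta T_\delta\le eK\,\mathbb E\Big[\delta\sum_{(a,b)\in E_S}|\sigma_{ab}^{\delta,\delta}|\Big]\lesssim\big(1+(r\delta^h)^{-1/2}\big)D_r.\tag{A.1}$$

Lemma B.1 now gives the upper bound.

The lower bound is trivial for $h=0$. Otherwise apply the last part of Claim A.1 with $k=h$ and $\lambda=c'(r\epsilon^h)^{-1/2}$. For small $c'$ it gives $W\ge\epsilon$ and $W/D_r\gtrsim\lambda$. ∎

### A.4 Proofs for Theorem 2 and Corollary 1

Let $d\ge2$ and $P\in\mathcal P^A_{\rm MF}$. We first show that, for a constant $C_1\geq 1$ and every $\lambda\ge1$,

$$W\le C_1\big[(\lambda+L(W))D_r+\mathcal E(r,\lambda)\big].\tag{A.2}$$

Write $R=r\lambda^2$.

**Step 1: one item scale and two user scales.** Let $q\in\{0,1\}$, and let $t$ be a power of two with $1\le t\le\min\{\lambda,\sqrt{R\delta^q}\}$. We claim that

$$\delta T_\delta\lesssim\lambda D_r+\frac\delta R\sum_{j=q+1}^d t^{2-j}\min\{1,\delta^{-j}/R\}.\tag{A.3}$$

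Call $a\in\mathcal X_\delta$ *heavy* if $N_{\delta,\delta}(a)>R$. By Lemma B.2, the other rows contribute $O(\lambda D_r)$ to $\delta T_\delta$.

Let $H_0,\dots,H_d$ be the measures of Lemma B.5. The cubes $B(a,2\delta)$ have bounded overlap and lie in $B(0,3)$, so that lemma gives $\sum_aN_{\delta,\delta}(a)\lesssim\delta^{-d}$. Hence there are $O(\delta^{-d}/R)$ heavy nodes. Let $U\subset B(0,4)$ be the union of the cubes $B(a,3\delta)$ around them. Then

$$H_j(U)\lesssim\min\{1,\delta^{-j}/R\}.\tag{A.4}$$

We now refine the heavy rows. Put $s=\delta/t$ and $\chi=\sum_{a\text{ heavy}}\psi_a^\delta\le1$. By the refinement identity, the heavy rows contribute at most

$$\delta\sum_{a'\in\mathcal X_s:\ \chi(a')>0}\ \sum_b(\sigma^{s,\delta}_{a'b})_+ .$$

Every $a'$ in this sum satisfies $B(a',2s)\subset U$. Call such a node *bad* if $N_{s,\delta}(a')>C_0R/t^2$, where $C_0$ is a large constant. By Lemma B.2, the nodes that are not bad contribute at most a constant times

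$$t\sqrt{1+C_0\lambda^2/t^2}\;D_r\lesssim\lambda D_r .$$

It remains to count the bad nodes. Lemma B.5 gives

$$N_{s,\delta}(a')\lesssim\sum_{j=0}^d s^{-d}t^{-j}H_j(B(a',2s)),$$

and the $j$-th term is $O(\delta^{-j})$. The terms with $j\le q$ therefore sum to $O(\delta^{-q})=O(R/t^2)$. For $C_0$ large enough, every bad node satisfies

$$s^d\lesssim\frac{t^2}R\sum_{j>q}t^{-j}H_j(B(a',2s)).$$

The density bound gives $\sum_b(\sigma^{s,\delta}_{a'b})_+\le\mu(B(a',s))\lesssim s^d$. Summing over bad nodes, with bounded overlap and (A.4), proves (A.3).

**Step 2: choosing the refinement.** Put $\gamma(u)=\min\{u,1/u\}$ and

$$\Omega(\delta,\lambda)=\max\Big\{\sqrt\delta,\ \max_{1\le k\le h}\gamma(\delta R^{1/k})\Big\}\le1 .$$

We claim that, for every scale $\delta$ and every $\lambda\ge1$,

$$\delta T_\delta\lesssim\lambda D_r+\mathcal E(r,\lambda)\,\Omega(\delta,\lambda).\tag{A.5}$$

If $\delta\ge R^{-1/h}$, this follows from (A.1).

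If $\delta\le1/R$, use (A.3) with $q=0$ and $t=1$. The error term is $O(\delta/R)$, and $\delta/R=\mathcal E_1(r,\lambda)\gamma(\delta R)$.

The remaining range is $1/R<\delta<R^{-1/h}$, which is nonempty only if $h\ge2$. Use $q=1$ and the largest admissible $t$. For $j\ge3$, we have $t^{2-j}\lesssim\lambda^{2-j}+(R\delta)^{-1/2}$. The error term in (A.3) is thus at most a constant times

$$\sum_{j=2}^d\lambda^{2-j}\frac\delta R\min\{1,\delta^{-j}/R\}+R^{-3/2}\sqrt\delta .$$

The last term equals $\mathcal E_2(r,\lambda)\sqrt\delta$. Since $\delta^{-h}>R$, each term with $j>h$ is at most the term with $j=h$. For $2\le j\le h$ and $u=\delta R^{1/j}$, the $j$-th term equals

$$\mathcal E_j(r,\lambda)\min\{u,u^{1-j}\}\le\mathcal E_j(r,\lambda)\gamma(u).$$

This proves (A.5).

**Step 3: summing over scales.** Fix $\lambda$. For $1/\lambda\le\theta\le1$, the definitions give

$$\mathcal E(r,\theta\lambda)\le\theta^{-(d+2)}\mathcal E(r,\lambda),\qquad\Omega(\delta,\theta\lambda)\le\theta^{-2}\Omega(\delta,\lambda).$$

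Let $\omega_\delta=\Omega(\delta,\lambda)^{1/(d+5)}$. At scale $\delta$, apply (A.5) with $\theta\lambda$ in place of $\lambda$, where $\theta=\max\{1/\lambda,\omega_\delta\}$. This gives

$$\delta T_\delta\lesssim D_r+\omega_\delta\big(\lambda D_r+\mathcal E(r,\lambda)\big).$$

The sum $\sum_\delta\omega_\delta$ is bounded by $2h+1$ geometric series, each with largest term at most one and ratio depending only on $d$. It is therefore $O(1)$, and Lemma B.1 yields (A.2).

**Proof of Theorem 2.** Observe that $\mathcal E_k(r,\lambda)=\epsilon\,(\Delta_k/\lambda)^{p_k/k}$. Suppose that $W\ge\epsilon$, and take $\lambda=C_2\max\{1,\Delta_1,\dots,\Delta_h\}$. For large $C_2$, we have $C_1\mathcal E(r,\lambda)\le W/2$, and (A.2) gives the upper bound.

For the lower bound, apply Claim A.1 with uniform users. If $k\ne2$, take $\lambda=c'\Delta_k$. If $k=2$, take $\lambda=c'\Delta_2L(\epsilon)^{-2/3}$, and note that $p_2/2=3$ and $\log(e\lambda)\lesssim L(\epsilon)$. In both cases, a small enough $c'$ ensures $W\ge\epsilon$, and $W/D_r\gtrsim\lambda$. ∎

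**Proof of Corollary 1.** For $P\in\mathcal P^A_{\rm MF}$, apply Theorem 2 with $r=1$ and $\epsilon=\min\{W,1/2\}\asymp W$. It gives $W/D_1\lesssim W^{-1/4}$ for $d\le3$, and $W/D_1\lesssim W^{-1/3}$ for $d\ge4$. These are the stated inequalities.

For an optimal plan, approximate its second marginal by finitely supported measures. By Kantorovich duality, the corresponding optimal plans are top-1 matrix factorization domains. The optimal plan from an absolutely continuous source is unique, and weak limits of optimal plans are optimal (Villani, 2009, Theorems 9.4 and 5.20). The approximating plans therefore converge to $P$, and the inequalities pass to the limit.

Finally, a bound $W\le CD_r^\alpha$ with $\alpha\le1$ forces $\kappa=O(\epsilon^{1-1/\alpha})$. An exponent larger than the stated one would contradict the lower bound of Theorem 2 as $\epsilon\to0$. Taking $K=1$ shows the same for optimal plans. ∎

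### A.5 Proof for Theorem 3

Since $\mathbb E_{P_f}\ell-\mathbb E_Q\ell\le W$, inequality (3) follows from $W\le\lambda D_r+C\mathcal E(r,\lambda)$. To prove this, we may assume $W>\mathcal E(r,\lambda)\ge r^{-2}\lambda^{-4}$. Put $\lambda'=\lambda/(2C_1)$. For large $C_*$, we have $\lambda'\ge1$ and $L(W)\le\log(e+r^2\lambda^4)\le\lambda'$. Applying (A.2) with $\lambda'$ gives

$$W\le\lambda D_r+C_1\mathcal E(r,\lambda')\le\lambda D_r+C\mathcal E(r,\lambda).$$

For the minimizer, apply (3) to $(\hat f,\hat w)$. Then use minimality, together with the fact that the objective at $(f,w)$ is at most $\mathbb E_{P_f}\ell_f+(1+\lambda)W(P_f,P_w)$.

For tightness, choose the $k$ that maximizes $\mathcal E_k(r,\lambda)$. Apply Claim A.1 with $C_3\lambda$ in place of $\lambda$, where $C_3$ is large enough that $\lambda D_r\le W/2$. Let $\ell$ be a 1-Lipschitz function attaining $W$, shifted to be nonnegative. Then $\mathbb E_{P_f}\ell-\mathbb E_Q\ell-\lambda D_r\ge W/2$, which has the required size. The logarithm arises only when $k=2$. ∎

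## Appendix B: Lemmas and Proofs

**Lemma B.1 (Multiscale bound).** *There is $c>0$ such that $W\lesssim\sum_{\delta\ge cW}\delta T_\delta$, where the sum runs over scales.*

*Proof.* Let $g$ be 1-Lipschitz with $g(0,0)=0$. Put $I_\delta g=\sum_{a,b}g(a,b)\,\psi_a^\delta\otimes\psi_b^\delta$ and $I_2g=0$. Then $\|g-I_\delta g\|_\infty\lesssim\delta$, so $g=\sum_\delta(I_\delta g-I_{2\delta}g)$ uniformly. Each summand is a combination of the functions $\psi^\delta_a\otimes\psi^\delta_b$. Its coefficients are its values at the nodes, which are $O(\delta)$.

The entries $\sigma_{ab}^{\delta,\delta}$ sum to zero, so their absolute values sum to $2T_\delta$. Hence $W\le C\sum_\delta\delta T_\delta$. Since $T_\delta\le1$, the scales below $cW$ contribute at most $W/2$ when $c$ is small. ∎

**Lemma B.2 (Sparse patterns are detectable).** *Let $s\le\delta$ be scales, and let $E\subset\mathcal X_s\times\mathcal X_\delta$ have at most $N$ entries in each row, or at most $N$ in each column. Then*

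$$s\sum_{(a,b)\in E}|\sigma_{ab}^{s,\delta}|\lesssim\sqrt{1+N/r}\;D_r .$$

*Proof.* We treat rows, since the argument for columns is its transpose. Write $\sigma=\sigma^{s,\delta}$. Independently, give each column $b$ a uniform sign $\varepsilon_b$ and a uniform bucket $\iota(b)\in\{1,\dots,r\}$. Put

$$Z_{al}=\sum_{b:\ \iota(b)=l}\varepsilon_b\sigma_{ab},\qquad G_{ab}=\varepsilon_b\,\mathrm{sign}\,Z_{a,\iota(b)} .$$

The matrix $G$ has rank at most $r$ and entries in $[-1,1]$. So $\sum G_{ab}\,\psi^s_a\otimes\psi^\delta_b$ has rank at most $r$ and Lipschitz constant $O(1/s)$. Its integral against $P-Q$ is $\sum_{a,l}|Z_{al}|$, which is therefore $O(D_r/s)$.

Let $n_{al}$ count the entries of $E$ in row $a$ and bucket $l$. Khintchine's inequality $\mathbb E|\sum\varepsilon_bc_b|\gtrsim\|c\|_2$ and the Cauchy–Schwarz inequality give

$$\mathbb E_\varepsilon\sum_{a,l}|Z_{al}|\gtrsim\sum_{(a,b)\in E}|\sigma_{ab}|\,n_{a,\iota(b)}^{-1/2}.$$

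For $(a,b)\in E$, we have $\mathbb E\,n_{a,\iota(b)}\le1+N/r$. Jensen's inequality completes the proof. ∎

**Lemma B.3 (From top-$K$ to top-1).** *Let $f$ be a matrix factorization, and let $S$ contain each item independently with probability $1/K$. For nonempty $S$, define the convex function $\phi_S(x)=\max_{i\in S}f(x,i)$ on $\mathbb R^d$. If $i$ is shown to $x$, then with probability at least $1/(eK)$ we have $i\in S$ and $y_i\in\partial\phi_S(x)$.*

*Proof.* It suffices that $S$ contains $i$ and none of the at most $K-1$ items ranked above it. This event has probability at least $K^{-1}(1-1/K)^{K-1}\ge1/(eK)$. ∎

**Lemma B.4 (Splitting a monotone set).** *Let $\Gamma\subset\mathcal X^2$ be monotone, meaning that $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in\Gamma$. Let $E$ consist of the points of $\mathcal X_\delta^2$ within $\ell_\infty$ distance $\delta$ of some point of $\Gamma$. Then $E=E_1\cup E_2$, where each row of $E_1$ and each column of $E_2$ has $O(\delta^{-h})$ entries.*

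*Proof.* Fix $\eta>0$ with $3\eta(h+1)<(4h+4)^{-h}$, and write $\widehat u=u/|u|$. If $(a',b)$ and $(a,b')$ lie in $E$, monotonicity gives

$$\langle a'-a,\,b'-b\rangle\le2\sqrt d\,\delta\,(|a'-a|+|b'-b|)+4d\delta^2 .$$

Split $E$ into classes according to the residue of $(a,b)/\delta$ modulo a large integer $M=M(d)$. Within a class, distinct row indices are at least $M\delta$ apart, and so are distinct column indices. Suppose that $(a,b)$, $(a',b)$ and $(a,b')$ lie in one class, with $a'\ne a$ and $b'\ne b$. For $M$ large enough,

$$\big\langle\widehat{a'-a},\,\widehat{b'-b}\big\rangle\le\eta .$$

Partition the unit sphere into finitely many cells of diameter at most $\eta$. For a point $(a,b)$ of a class, let $U$ be the union of the cells that contain a direction $\widehat{a'-a}$ with $(a',b)$ in the class. Define $V$ in the same way from the directions $\widehat{b'-b}$ with $(a,b')$ in the class. Then $\langle u,v\rangle\le3\eta$ for all $u\in U$ and $v\in V$. Subdivide each class according to the pair $(U,V)$. This produces $O(1)$ pieces, and it suffices to assign each piece to $E_1$ or $E_2$.

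Fix a piece. Differences within one of its columns have directions in $U_0=U\cap(-U)$, and differences within one of its rows have directions in $V_0=V\cap(-V)$. By symmetry of these sets, $|\langle u,v\rangle|\le3\eta$ on $U_0\times V_0$.

We claim that $U_0$ or $V_0$ lies within distance $1/2$ of a subspace of dimension at most $h$. Otherwise we can choose $u_0,\dots,u_h\in U_0$, each at distance more than $1/2$ from the span of its predecessors, and likewise $v_0,\dots,v_h\in V_0$. The Gram matrix of either family has determinant at least $4^{-h}$ and trace $h+1$. Its least eigenvalue is thus at least $(4h+4)^{-h}$. The matrix $(\langle u_j,v_l\rangle)$ has norm at most $3\eta(h+1)$, which is smaller. So the joint Gram matrix is positive definite, and we have found $2h+2>d$ independent vectors in $\mathbb R^d$. This is impossible.

Suppose that $V_0$ lies within $1/2$ of such a subspace $F$. Orthogonal projection onto $F$ then maps the entries of any row of the piece injectively to a bounded $\delta/2$-separated subset of $F$. Each row therefore has $O(\delta^{-h})$ entries. If instead $U_0$ is close to a subspace, the same argument applies to the columns. ∎

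**Lemma B.5 (Counting exposed items).** *For $P\in\mathcal P_{\rm MF}$, there are nonnegative Borel measures $H_0,\dots,H_d$ on $\mathbb R^d$ such that $H_j(B(x,\rho))\le3^d\rho^{d-j}$ for all $x$ and $\rho>0$, and*

$$N_{s,\delta}(a)\lesssim s^{-d}\sum_{j=0}^d(s/\delta)^jH_j(B(a,2s))$$

*for all scales $s\le\delta$ and all $a\in\mathcal X_s$.*

*Proof.* First fix a nonempty subcatalog $S$, and put $\phi=\phi_S$. For $\tau>0$, every $z\in\mathbb R^d$ can be written as $x+\tau y$ with $y\in\partial\phi(x)$: take for $x$ the minimizer of $\tau\phi+\frac12|\cdot-z|^2$. By monotonicity of $\partial\phi$, two such representations satisfy $|x-x'|\le|z-z'|$. In particular, the representation is unique.

We recall the polyhedral case of the Steiner formula. Partition $\mathbb R^d$ into relatively open polyhedra $F$ according to the set of maximizing items. On $F$, the subdifferential is a fixed polytope $C_F\subset\mathcal X$, the convex hull of the embeddings of these items. The affine hulls of $F$ and $C_F$ are orthogonal and have complementary dimensions, and the sets $F+\tau C_F$ are disjoint. For a Borel set $O$, the set $Z_\tau(O)=\{x+\tau y:x\in O,\ y\in\partial\phi(x)\}$ therefore has volume

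$$|Z_\tau(O)|=\sum_{j=0}^d\tau^jH_j^S(O),\qquad H_j^S(O)=\sum_{F:\ \dim C_F=j}\mathrm{vol}_{d-j}(F\cap O)\,\mathrm{vol}_j(C_F).$$

The set $Z_\rho(B(x,\rho))$ lies in a cube of side $3\rho$, so $H^S_j(B(x,\rho))\le3^d\rho^{d-j}$.

Next take $\tau=s/\delta$. Let $N^S$ count the nodes $b\in\mathcal X_\delta$ for which there are $x_b\in B(a,s)$ and $y_b\in\partial\phi(x_b)\cap B(b,\delta)$. By the first paragraph, the Euclidean ball of radius $s$ around $x_b+\tau y_b$ lies in $Z_\tau(B(a,2s))$. This ball also lies in $B(a+\tau b,3s)$. The points $\tau b$ are distinct elements of $s\mathbb Z^d$, so no point belongs to more than $7^d$ of the balls. Hence

$$N^Ss^d\lesssim\sum_j\tau^jH_j^S(B(a,2s)).$$

Finally, let $S$ be random as in Lemma B.3, and set $H_j=\mathbb E H_j^S$, with $H_j^\emptyset=0$ and $N^\emptyset=0$. That lemma gives $N_{s,\delta}(a)\le eK\,\mathbb EN^S$, which completes the proof. ∎

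The lower bounds use the following standard fact. If $F$ and $\xi$ are square-integrable kernels and $F$ has rank at most $\rho$, then the singular value decomposition of $F$ gives

$$\Big|\iint F\xi\Big|\le\sqrt\rho\,\|F\|_{L^2}\,\|\xi\|_{L^2\to L^2}.\tag{B.1}$$

**Lemma B.6 (A Hadamard pattern).** *Let $1\le k\le d$ and let $n$ be a power of two. There is a function $\xi:[0,1]^k\times[0,1]^k\to[-1,1]$ with $\mathrm{Lip}(\xi)\lesssim n$, $\iint\xi^2=4^{-k}$ and $\int\xi(p,z)\,dz=0$ for every $p$, such that the following hold.*

*(a) If $O\subset[0,1]^k$ is a cube of side $m/n$ and $F$ is a bounded kernel of rank at most $\rho$ on $O\times[0,1]^k$, then*

$$\Big|\iint_{O\times[0,1]^k}F\xi\Big|\le|O|\sqrt{\rho/m^k}\,\|F\|_\infty .$$

*(b) If $F$ is a bounded kernel of rank at most $r$ on $[0,1]^k\times[0,1]^k$ that is 1-Lipschitz in $z$, then $|\iint F\xi|\lesssim n^{-1}\sqrt{r/n^k}$.*

*Proof.* Let $\vartheta(p)=\prod_l\sin(2\pi p_l)$ on $[0,1]^k$, extended by zero. Put $\vartheta_\alpha(p)=\vartheta(np-\alpha)$ for $\alpha\in\{0,\dots,n-1\}^k$. Let $(M_{\alpha\beta})$ be a Hadamard matrix of order $n^k$, and set

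$$\xi(p,z)=\sum_{\alpha,\beta}M_{\alpha\beta}\,\vartheta_\alpha(p)\,\vartheta_\beta(z).$$

The bounds and integrals in the first sentence of the lemma follow directly. The functions $\vartheta_\alpha$ are orthogonal with squared norm $(2n)^{-k}$, and $M$ has norm $n^{k/2}$. Thus $\|\xi\|_{L^2\to L^2}\le n^{-k/2}$.

Part (a) follows from (B.1), because $\|F\|_{L^2}\le|O|^{1/2}\|F\|_\infty$ and $n^{-k/2}=|O|^{1/2}m^{-k/2}$.

For (b), let $\pi(z)$ be the lower corner of the grid cube of side $1/n$ containing $z$. Since $\vartheta$ has mean zero, $F(p,\pi(z))$ integrates to zero against $\xi$. The difference $F(p,z)-F(p,\pi(z))$ has rank at most $r$ and is $O(1/n)$ uniformly. Apply (a) to it with $m=n$. ∎
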